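\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\am}{am}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An Elementary Proof of the Minimax Optimality of Zoloflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a Gaussian from score queries is a problem of approximating the inverse square root by a rational function. Becker, Kargin, Hassibi, Ozdaglar and Parrilo showed that oblivious score-span algorithms need $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ queries to sample a $d$-dimensional Gaussian with precision spectrum in $[1,\kappa]$ to total-variation error $\varepsilon$, and that their algorithm \emph{Zoloflow} attains this rate. Their proof imports Zolotarev's minimax theorem, two-sided estimates of its error, and a sharp total-variation bound for Gaussians. We prove the full theorem without any of these. The sampling error is governed by a product over the roots of one polynomial. Averaging the logarithm of this product, as Newman did for $|x|$, gives the lower bound. For Zoloflow, the addition formula for the Jacobi function $\dn$ locates the roots, and counting the small factors gives the upper bound. The argument uses only calculus and factorization of polynomials, and every step, including the addition formula, is proved here.
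\end{abstract}

\section{Introduction}

Samplers based on stochastic interpolants \citep{albergo} turn Gaussian noise into a sample by querying the scores of noisy versions of the target. For a Gaussian target $\mathcal N(0,\Lambda^{-1})$ with $I_d\preceq\Lambda\preceq\kappa I_d$, \citet[Theorem~4.4]{becker} determined the number of queries that an oblivious score-span algorithm needs: it is $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$ for total-variation (TV) error $\varepsilon$. They also showed that Zoloflow, a discretization built on Jacobi elliptic functions, achieves this rate.

Their proof passes through the exact solution of an extremal problem. It converts approximation of $\lambda^{-1/2}$ into approximation of the sign function, invokes the theorem of \citet{zolotarev} for the minimizer and its extreme values, and identifies Zoloflow with a renormalized minimizer. The minimax error is then estimated using \citet{beckermann} and inequalities for a ratio of complete elliptic integrals. Finally, the lower bound is transferred to TV by a theorem of \citet{devroye}. The conclusion, however, only concerns the order of the query complexity. This suggests a question:

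\begin{center}
\textit{Can both bounds be proved directly, for Zoloflow itself,\\ without finding the best rational approximant or its error?}
\end{center}

\subsection{Contributions}
We give such a proof (Theorem~\ref{thm:main}), for all $d\ge1$, $\kappa\ge2$ and $\varepsilon\le1/4$. It has three parts.

\paragraph{1. One Error Formula for Both Bounds.}
The TV error of an $r$-query algorithm is controlled from above and below by the maximum on $[1,\sqrt\kappa]$ of a product $\prod_\zeta|(y-\zeta)/(y+\zeta)|$ with at most $2r+1$ factors. One Gaussian integral gives both directions.

\paragraph{2. The Lower Bound by Averaging.}
Each factor contributes at least $-\pi^2/2$ to the integral of the logarithm of the product against $dy/y$. The interval has mass $\frac12\log\kappa$, so the maximum is at least $\exp(-\pi^2(2r+1)/\log\kappa)$.

\paragraph{3. The Upper Bound by Counting.}
For Zoloflow, the substitution $y=1/\dn a$ makes the error periodic in $a$. This identifies every $\zeta$, and shows that $\lfloor r/(4\log\kappa)\rfloor$ or more of the factors are at most $1/2$, while none exceeds $1$.

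\medskip
Score evaluations are exact and logarithms are natural. The main text contains the statements, and the Appendix contains their proofs.

\subsection{Related Work}

\paragraph{Gaussian sampling from scores.}
The model, the algorithm and the theorem are due to \citet{becker}. We keep, and reprove, two elementary steps of their argument: the rational representation of an algorithm (Lemma~\ref{lem:rational}) and the computation of one Zoloflow step. Earlier, \citet{liu} connected smoothed scores with rational approximation, and obtained by sinc quadrature a query bound with an additional $\log^2(\sqrt d/\varepsilon)$ term. For unsmoothed scores, \citet{zhou} prove lower bounds against adaptive algorithms. Like them, we use the standard fact that Hellinger affinity is multiplicative over independent coordinates \citep[Section~2.4]{tsybakov}.

\paragraph{Rational approximation.}
Our method comes from the work of \citet{newman} on $|x|$. Writing the error as a quotient $R(y)/R(-y)$, integrating its logarithm against $dy/y$, and bounding it above through the factors with nearby roots are all his ideas. Proposition~\ref{prop:lower} is his lower-bound argument on the interval $[1,\sqrt\kappa]$; see also \citet{gonchar}. The change of error measure is the familiar passage between Zolotarev's third and fourth problems \citep{akhiezer}. Newman could place his roots in geometric progression. Here the algorithm is prescribed, so its roots have to be found.

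\paragraph{Elliptic functions.}
The addition formula goes back to Euler, and its verification by differentiation is classical. The product of translates of $\dn$ in \eqref{eq:periodic} is the one in Jacobi's transformation of odd order, which also underlies Zolotarev's solution \citep{akhiezer}. We use only that this product is even and periodic. We therefore need no imaginary period, transformed modulus, theta function or alternation theorem. The contribution of this paper is to show that these few classical devices suffice for the whole sampling theorem.

\section{Preliminaries}

\subsection{Stochastic Interpolants}
A schedule $(\alpha_t,\beta_t)\ne(0,0)$ defines the interpolant $\alpha_tZ+\beta_tX$, where $Z\sim\mathcal N(0,I_d)$ is independent of the target sample $X$. For the target $\pi_\Lambda\triangleq\mathcal N(0,\Lambda^{-1})$, the interpolant has score
\begin{equation}\label{eq:score}
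s_t(x)=-(\alpha_t^2I_d+\beta_t^2\Lambda^{-1})^{-1}x .
\end{equation}
On an eigenvector of $\Lambda$ with eigenvalue $\lambda$, the score is multiplication by $-\lambda/(\alpha_t^2\lambda+\beta_t^2)$.

\subsection{Problem Setup}
\begin{definition}[Oblivious score-span algorithms; \citealp{becker}]
An algorithm in $\mathcal A_r$ draws $x_0=z\sim\mathcal N(0,I_d)$, computes
\begin{equation}\label{eq:span}
x_j=\sum_{i=0}^{j-1}\bigl(a_{ij}x_i+b_{ij}s_{t_i}(x_i)\bigr),\qquad j=1,\dots,r,
\end{equation}
and returns $x_r$. The schedule, the times $t_i\in(0,1)$ and the real coefficients $a_{ij},b_{ij}$ are fixed numbers or functions that do not depend on $\Lambda$.
\end{definition}

The worst-case error of an algorithm is
\[
\Delta\triangleq\sup_{I_d\preceq\Lambda\preceq\kappa I_d}\TV\bigl(\mathcal L(x_r),\pi_\Lambda\bigr).
\]
The query complexity $r^*_{\mathrm{obl}}(d,\kappa,\varepsilon)$ is the least $r\ge1$ for which some algorithm in $\mathcal A_r$ has $\Delta\le\varepsilon$. Throughout, $\kappa\ge2$ and $n\triangleq2r+1$.

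\section{The Elliptic Schedule}
\label{sec:elliptic}

Set $m\triangleq1-\kappa^{-1}$ and
\[
F(\varphi)\triangleq\int_0^\varphi\frac{d\theta}{\sqrt{1-m\sin^2\theta}},\qquad K\triangleq F(\pi/2).
\]
With $\am\triangleq F^{-1}$, the Jacobi functions on the real line are
\[
\sn u\triangleq\sin(\am u),\qquad \cn u\triangleq\cos(\am u),\qquad \dn u\triangleq\sqrt{1-m\sn^2u}.
\]
The \emph{elliptic schedule} is $(\alpha_t,\beta_t)=(\cn(Kt),\sn(Kt))$. Since $\am'=\dn$, the chain rule gives
\begin{equation}\label{eq:derivatives}
\sn'=\cn\dn,\qquad \cn'=-\sn\dn,\qquad \dn'=-m\sn\cn .
\end{equation}
The function $F$ is odd and $F(\varphi+\pi)=F(\varphi)+2K$, so $\dn$ is even and has period $2K$. Its range is $[\kappa^{-1/2},1]$, with $\dn0=1$. By \eqref{eq:derivatives}, $\dn'<0$ on $(0,K)$ and $|\dn'|\le\frac12$ everywhere. We need only two further facts.

\begin{lemma}[Quarter period and product identity]\label{lem:jacobi}
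We have $1\le K\le2+\frac12\log\kappa\le4\log\kappa$. For all real $a$ and $u$,
\begin{equation}\label{eq:identity}
\frac{1-m\sn^2a\,\sn^2u}{1-m\sn^2a\,\sn^2(K-u)}=\frac{\dn^2u}{\dn(a+u)\,\dn(a-u)} .
\end{equation}
\end{lemma}

Appendix~\ref{app:jacobi} derives both from the definitions above.

\section{Gaussian Sampling and Zoloflow}

We proceed in three steps. \textbf{First}, we reduce the TV error to a scalar quantity $\eta$ given by a product over roots. \textbf{Second}, we bound $\eta$ from below wherever the roots lie. \textbf{Third}, we bound $\eta$ from above for the roots of Zoloflow.

\subsection{From Algorithms to Products over Roots}

\begin{lemma}[Rational multiplier]\label{lem:rational}
For each algorithm in $\mathcal A_r$ there are real polynomials $P,Q$ of degree at most $r$, with $Q>0$ on $(0,\infty)$, such that $q\triangleq P/Q$ satisfies $x_r=q(\Lambda)z$ for every $\Lambda\succ0$.
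\end{lemma}

Call the algorithm \emph{positive} if $q>0$ on $[1,\kappa]$. The proof of Theorem~\ref{thm:main} reduces to this case by a change of sign. For a positive algorithm, define
\begin{equation}\label{eq:eta}
f(y)\triangleq y\,q(y^2),\qquad w(y)\triangleq\frac{f(y)-1}{f(y)+1},\qquad \eta\triangleq\max_{1\le y\le\sqrt\kappa}|w(y)|<1 .
\end{equation}
This measure of error is convenient because it factors. The polynomial
\[
R(y)\triangleq yP(y^2)-Q(y^2)=(f(y)-1)\,Q(y^2)
\]
has degree at most $n$, and it is nonzero because its even part is $-Q(y^2)$. Since $w(y)=-R(y)/R(-y)$, we get
\begin{equation}\label{eq:product}
\boxed{\ |w(y)|=\prod_{R(\zeta)=0}\left|\frac{y-\zeta}{y+\zeta}\right|,\qquad 1\le y\le\sqrt\kappa,\ }
\end{equation}
where the product is over the complex roots of $R$, with multiplicity. The same quantity controls the sampling error from both sides.

\begin{lemma}[TV error in terms of $\eta$]\label{lem:tv}
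Every positive algorithm satisfies $1-e^{-d\eta^2}\le\Delta\le\sqrt{2d}\,\eta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

\subsection{Newman's Lower Bound}
A factor of \eqref{eq:product} can be small only when $y$ is comparable to $|\zeta|$. The $n$ factors must be shared among about $\log\kappa$ scales, which leads to the following bound (Appendix~\ref{app:lower}).

\begin{proposition}[Arbitrary roots]\label{prop:lower}
Every positive algorithm in $\mathcal A_r$ satisfies $\eta\ge\exp(-\pi^2n/\log\kappa)$.
\end{proposition}

\subsection{Zoloflow}
\begin{definition}[Zoloflow; \citealp{becker}]
Use the elliptic schedule and the times $t_j=(2j-1)/n$. From $x_0=z$, compute
\begin{equation}\label{eq:zoloflow}
x_j=x_{j-1}+\frac{\beta_{t_j+1/n}^2-\beta_{t_j}^2}{\beta_{t_j}^2}\bigl(x_{j-1}+s_{t_j}(x_{j-1})\bigr),\qquad j=1,\dots,r,
\end{equation}
and return $x_r$.
\end{definition}

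Up to the numbering of the times, \eqref{eq:zoloflow} has the form \eqref{eq:span}, so Zoloflow belongs to $\mathcal A_r$. In Appendix~\ref{app:upper} we show that its roots are $1/\dn(2jK/n)$ for $-r\le j\le r$, and deduce the next bound.

\begin{proposition}[The roots of Zoloflow]\label{prop:upper}
Zoloflow is positive and satisfies $\eta\le4^{-\lfloor r/K\rfloor}$.
\end{proposition}

\subsection{Score-Oracle Complexity}
Together these estimates give Theorem~4.4 of \citet{becker}, with explicit constants.

\begin{theorem}[Minimax optimality of Zoloflow]\label{thm:main}
For all $d\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/4$,
\[
\frac1{12\pi^2}\,\log\kappa\,\log\frac{\sqrt d}{\varepsilon}
\ \le\ r^*_{\mathrm{obl}}(d,\kappa,\varepsilon)\ \le\
9\log\kappa\,\log\frac{\sqrt d}{\varepsilon}.
\]
The upper bound is achieved by Zoloflow: for every integer $r\ge7\log\kappa\,\log(\sqrt d/\varepsilon)$, its output satisfies $\TV(\mathcal L(x_r),\pi_\Lambda)\le\varepsilon$ for all $I_d\preceq\Lambda\preceq\kappa I_d$.
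\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Discussion}
Both bounds come from \eqref{eq:product}: a constant gain in accuracy costs a constant number of roots at each of about $\log\kappa$ scales. The elliptic functions are needed only to find where Zoloflow puts its roots.

The theorem of \citet{becker} leaves its universal constants unspecified, and we have not optimized ours. Their proof gives better leading constants, with the lower bound established for $\varepsilon\le400^{-2}$. It also identifies the exact optimum of the scalar problem, which ours does not. A remark in Appendix~\ref{app:upper} shows that our method still recovers the sharp scalar exponent for large $\kappa$. Their separate results on log-concave targets are outside the scope of this paper.

\section{AI Usage}
This paper, including its proofs, was written by an AI system. No step relies on numerical computation.

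\begin{thebibliography}{99}

\bibitem[Akhiezer(1990)]{akhiezer}
N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

\bibitem[Albergo et~al.(2025)]{albergo}
M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Becker et~al.(2026)]{becker}
C.~Becker, T.~Kargin, K.~Hassibi, A.~Ozdaglar, and P.~A. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.

\bibitem[Beckermann and Townsend(2017)]{beckermann}
B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM Journal on Matrix Analysis and Applications}, 38(4):1227--1248, 2017.

\bibitem[Devroye et~al.(2018)]{devroye}
L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

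\bibitem[Gonchar(1969)]{gonchar}
A.~A. Gonchar. Zolotarev problems connected with rational functions. \emph{Mathematics of the USSR-Sbornik}, 7(4):623--635, 1969.

\bibitem[Liu(2026)]{liu}
J.~Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

\bibitem[Newman(1964)]{newman}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11:11--14, 1964.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zhou and Suzuki(2026)]{zhou}
H.~Zhou and T.~Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

\bibitem[Zolotarev(1877)]{zolotarev}
E.~I. Zolotarev. Application of elliptic functions to questions of functions deviating least and most from zero. \emph{Zapiski Imperatorskoi Akademii Nauk}, 30, 1877.

\end{thebibliography}

\appendix
\begin{center}\Large Appendix\end{center}

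\section{Jacobi Elliptic Functions}
\label{app:jacobi}

\begin{proof}[Proof of Lemma~\ref{lem:jacobi}]
\emph{The quarter period.} The integrand defining $F$ is at least $1$, so $K\ge\pi/2$. Substituting $y=\tan\theta$,
\[
K=\int_0^\infty\frac{dy}{\sqrt{(1+y^2)(1+y^2/\kappa)}}
\le\int_0^1dy+\int_1^{\sqrt\kappa}\frac{dy}{y}+\int_{\sqrt\kappa}^\infty\frac{\sqrt\kappa\,dy}{y^2}
=2+\tfrac12\log\kappa .
\]
This is at most $4\log\kappa$ for $\kappa\ge2$.

\emph{The addition formula.} Write $X=\sn^2a$ and $Y=\sn^2u$. The classical formula is
\begin{equation}\label{eq:addition}
\dn(a+u)=\frac{\dn a\,\dn u-m\sn a\,\cn a\,\sn u\,\cn u}{1-mXY}.
\end{equation}
To verify it, let $G(a,u)$ be the right side. Differentiating with \eqref{eq:derivatives}, and using $\cn^2a=1-X$ and $\dn^2a=1-mX$, gives
\[
\partial_aG=-m\,\frac{\sn a\,\cn a\,\dn u\,(1-2Y+mXY)+\sn u\,\cn u\,\dn a\,(1-2X+mXY)}{(1-mXY)^2}.
\]
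Both $G$ and $\partial_aG$ are symmetric in $(a,u)$, so $\partial_aG=\partial_uG$. Hence $G(a,u)=G(a+u,0)=\dn(a+u)$.

\emph{The product identity.} Multiply \eqref{eq:addition} by the same formula with $-u$ in place of $u$. The numerator is
\[
(1-mX)(1-mY)-m^2XY(1-X)(1-Y)=(1-mXY)\bigl(1-mY-mX(1-Y)\bigr),
\]
and therefore
\begin{equation}\label{eq:dnproduct}
\dn(a+u)\dn(a-u)=\frac{\dn^2u-m\sn^2a\,\cn^2u}{1-m\sn^2a\,\sn^2u}.
\end{equation}
Formula \eqref{eq:addition} at $(K,-u)$ reads $\dn(K-u)=\sqrt{1-m}/\dn u$. Squaring and rearranging gives $\cn^2u=\dn^2u\,\sn^2(K-u)$. Substituting this into \eqref{eq:dnproduct} proves \eqref{eq:identity}.
\end{proof}

\section{Score-Span Algorithms on Gaussians}
\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Let $Q_j(\lambda)=\prod_{i<j}(\alpha_{t_i}^2\lambda+\beta_{t_i}^2)$, which is positive for $\lambda>0$. We claim that $x_j=(P_j/Q_j)(\Lambda)z$ with $\deg P_j\le j$. For $j=0$, take $P_0=1$. If the claim holds for all $i<j$, then by \eqref{eq:score} the vectors $x_i$ and $s_{t_i}(x_i)$ have multipliers $P_i/Q_i$ and $-\lambda P_i/Q_{i+1}$. Over the common denominator $Q_j$, their numerators have degree at most $j$. The same is then true of the linear combination \eqref{eq:span}.
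\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
For two densities $g,h$ at TV distance $T$, let $A=\int\sqrt{gh}$ be their Hellinger affinity. Then $A\ge\int\min(g,h)=1-T$, and Cauchy--Schwarz gives $A^2\le\int\min(g,h)\int\max(g,h)=1-T^2$. These are Le Cam's inequalities
\begin{equation}\label{eq:lecam}
1-A\le T\le\sqrt{1-A^2}.
\end{equation}
A Gaussian integral shows that $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\tau^2)$, with $\sigma,\tau>0$, have squared affinity $2\sigma\tau/(\sigma^2+\tau^2)$. In an eigenbasis of $\Lambda$, the laws $\mathcal L(x_r)$ and $\pi_\Lambda$ are products of such Gaussians, with $\sigma=q(\lambda_k)$ and $\tau=\lambda_k^{-1/2}$. Since $(\sigma-\tau)/(\sigma+\tau)=w(\sqrt{\lambda_k})$, their affinity satisfies
\[
A^2=\prod_{k=1}^d\frac{1-w(\sqrt{\lambda_k})^2}{1+w(\sqrt{\lambda_k})^2}\ \ge\ \rho^d,
\qquad \rho\triangleq\frac{1-\eta^2}{1+\eta^2}.
\]
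Equality holds for $\Lambda=y^2I_d$, where $y$ attains the maximum in \eqref{eq:eta}. Thus \eqref{eq:lecam} gives $1-\rho^{d/2}\le\Delta\le\sqrt{1-\rho^d}$. Finally, $\rho\le e^{-2\eta^2}$ and $1-\rho^d\le d(1-\rho)\le2d\eta^2$.
\end{proof}

\section{Complexity Results on Gaussians}

\subsection{The Lower Bound by Averaging}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\zeta\ne0$ be a complex number. For $y>0$ we have $|y+\zeta|\le y+|\zeta|$ and $|y-\zeta|\ge\bigl|y-|\zeta|\bigr|$. Substituting $y=|\zeta|t$ and enlarging the domain of the resulting nonnegative integrand gives
\begin{equation}\label{eq:newman}
\int_1^{\sqrt\kappa}\log\left|\frac{y+\zeta}{y-\zeta}\right|\frac{dy}{y}
\le\int_0^\infty\log\frac{1+t}{|1-t|}\,\frac{dt}{t}
=4\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}{2}.
\end{equation}
The integral is evaluated by the symmetry $t\mapsto1/t$ and the power series of the logarithm on $(0,1)$. For $\zeta=0$ the left side is zero. Summing over the at most $n$ roots in \eqref{eq:product},
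\[
\frac{\log\kappa}{2}\,\log\frac1\eta\ \le\ \int_1^{\sqrt\kappa}\log\frac1{|w(y)|}\,\frac{dy}{y}\ \le\ \frac{\pi^2n}{2}. \qedhere
\]
\end{proof}

\subsection{The Upper Bound by Counting}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\delta\triangleq2K/n$, so that $K=(r+\frac12)\delta$.

\emph{The multiplier.} Fix $\lambda\in[1,\kappa]$ and let $v(u)\triangleq1-(1-\lambda^{-1})\sn^2u>0$. By \eqref{eq:score}, the score at time $u/K$ has multiplier $-1/v(u)$. With $u=Kt_j=(j-\frac12)\delta$, step $j$ of \eqref{eq:zoloflow} therefore has multiplier
\[
1+\frac{\sn^2(j\delta)-\sn^2u}{\sn^2u}\cdot\frac{v(u)-1}{v(u)}
=1+\frac{v(j\delta)-v(u)}{v(u)}=\frac{v(j\delta)}{v(u)} .
\]
For $1\le j\le r$, the points $(j-\frac12)\delta$ are the points $K-j\delta$ in reverse order. Hence
\[
q(\lambda)=\prod_{j=1}^r\frac{v(j\delta)}{v(K-j\delta)}>0 .
\]

\emph{Periodicity.} For $a\in\R$, take $\lambda=1/\dn^2a$. Then $1-\lambda^{-1}=m\sn^2a$, so $v(u)/v(K-u)$ is the left side of \eqref{eq:identity}. Consequently
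\begin{equation}\label{eq:periodic}
f\Bigl(\frac1{\dn a}\Bigr)=\frac1{\dn a}\prod_{j=1}^r\frac{\dn^2(j\delta)}{\dn(a+j\delta)\dn(a-j\delta)}=\frac{\Pi(0)}{\Pi(a)},
\qquad \Pi(a)\triangleq\prod_{j=-r}^r\dn(a+j\delta).
\end{equation}
Because $\dn$ is even with period $n\delta$, the product $\Pi$ is even with period $\delta$. In particular, $\Pi(j\delta)=\Pi(0)$ and $\Pi'(j\delta)=\Pi'(0)=0$ for every integer $j$.

\emph{The roots.} Let $\zeta_j\triangleq1/\dn(j\delta)$, so that $1=\zeta_0<\zeta_1<\dots<\zeta_r$. By \eqref{eq:periodic}, $f(\zeta_j)=1$. For $1\le j\le r$ we have $\dn'(j\delta)\ne0$, so differentiating \eqref{eq:periodic} at $a=j\delta$ also gives $f'(\zeta_j)=0$. Thus $R$ has a root at $1$ and double roots at $\zeta_1,\dots,\zeta_r$. Since $\deg R\le2r+1$, these are all its roots, and \eqref{eq:product} becomes
\begin{equation}\label{eq:zoloproduct}
|w(y)|=\frac{y-1}{y+1}\prod_{j=1}^r\Bigl(\frac{\zeta_j-y}{\zeta_j+y}\Bigr)^2 .
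\end{equation}

\emph{Counting.} The range of $1/\dn$ is $[1,\sqrt\kappa]$, and $w(1/\dn a)$ has period $\delta$. So the maximum $\eta$ is attained at some $y=1/\dn a$ with $0\le a\le\delta$, that is, with $1\le y\le\zeta_1$. For this $y$ and $1\le j\le r$, the bound $|\dn'|\le\frac12$ gives
\[
0\le\frac{\zeta_j-y}{\zeta_j+y}\le\frac{\zeta_j-1}{\zeta_j}=1-\dn(j\delta)\le\frac{j\delta}{2}\le\frac{jK}{2r}.
\]
Since $K\ge1$, we have $\lfloor r/K\rfloor\le r$. The first $\lfloor r/K\rfloor$ squared factors in \eqref{eq:zoloproduct} are therefore at most $1/4$, and all the other factors are at most $1$.
\end{proof}

\begin{remark}[Sharp exponent; not needed for Theorem~\ref{thm:main}]
Since $\dn\ge|\cn|$, we have $|(\log\dn)'|\le1$. At $y=1/\dn a$ this gives $|\zeta_j-y|/(\zeta_j+y)\le\tanh(|a-j\delta|/2)$. Take the maximizing $a$ in $[k\delta,(k+1)\delta]$, where $k=\lfloor r/2\rfloor$. Using the $k$ double roots on each side in \eqref{eq:zoloproduct},
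\[
\log\frac1\eta\ge4\sum_{j=1}^k\log\coth\frac{j\delta}2\ge\frac4\delta\int_\delta^{(k+1)\delta}\log\coth\frac t2\,dt .
\]
If $\kappa\to\infty$ and $r/\log\kappa\to\infty$, then $\delta\to0$ and $(k+1)\delta\ge K/2\to\infty$. The integral then tends to $\pi^2/4$, half of the one evaluated in \eqref{eq:newman}. As $2K\le4+\log\kappa$, we obtain $\log(1/\eta)\ge(1-o(1))\pi^2n/\log\kappa$, which matches Proposition~\ref{prop:lower}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $L\triangleq\log(\sqrt d/\varepsilon)$, so that $e^L\ge4$.

\emph{Lower bound.} Suppose an algorithm in $\mathcal A_r$ has $\Delta\le\varepsilon$. Its multiplier $q$ cannot vanish at any $\lambda\in[1,\kappa]$, since for $\Lambda=\lambda I_d$ the output would be a point mass, at TV distance $1$ from $\pi_\Lambda$. So $q$ has constant sign on $[1,\kappa]$. Negating the output does not change its law, and we may assume the algorithm is positive. By Lemma~\ref{lem:tv} and $\varepsilon\le1/4$,
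\[
d\eta^2\le-\log(1-\varepsilon)\le2\varepsilon\le\sqrt\varepsilon .
\]
Hence $\eta^{-4}\ge d^2/\varepsilon\ge e^L$. Proposition~\ref{prop:lower} and $n\le3r$ now give
\[
L\le4\log\frac1\eta\le\frac{12\pi^2r}{\log\kappa}.
\]

\emph{Upper bound.} Run Zoloflow with $r\ge7L\log\kappa$. By Lemma~\ref{lem:jacobi}, $r/K\ge7L/4$. Since $7\log4>9$, Proposition~\ref{prop:upper} gives $\eta\le4^{1-r/K}\le4e^{-9L/4}$. By Lemma~\ref{lem:tv},
\[
\Delta\le4\sqrt{2d}\,e^{-9L/4}=(4e^{-L})^{5/4}\,\varepsilon\le\varepsilon .
\]
Finally, $L\log\kappa\ge\log4\cdot\log2>\frac12$, so $\lceil7L\log\kappa\rceil\le9L\log\kappa$.
\end{proof}

\end{document}
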